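\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{The}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\Pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill\rule{0.08in}{0.08in}\medskip}

\begin{document}

\title{Travelling Jams in a Bike Sharing Ring:\\
Limits to the Fluid and Diffusion Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Qian and Fan give fluid and diffusion limits for bike sharing
systems whose roads are critically loaded, and use the diffusion limit
to approximate steady-state performance. One would expect spare road
capacity to be harmless. We show that it need not be. Consider a
Markovian ring of $N\geq3$ identical stations with $K$ docks each and
$\lfloor cK\rfloor$ bikes, where $2<c<N$. Each road is a
processor-sharing server of nominal load $1/(1+\gamma)$, and a ride that
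follows a failed return needs on average $r$ times the service of a
first ride. For fixed $\gamma\in(0,1]$ and non-integer $c$, the system
started with all bikes parked converges to a reflecting Brownian motion
that depends on neither $\gamma$ nor $r$. This limit suggests that a
fraction $O(1/K)$ of users is lost. Nevertheless, for every sufficiently
large $r$, the steady-state lost fraction has exact order $\gamma$,
uniformly for $\gamma$ between a large multiple of $1/K$ and a small
constant. Thus the diffusion and steady-state limits cannot be
interchanged, and faster roads can multiply the loss by a factor of at
least order $K$. The proof rests on a self-sustaining jam that travels
around the ring. For small fixed $\gamma>0$, the fluid limit holds from
all initial states if $1\leq r\leq2$, and fails from some initial states
if $(r-2)(c-2)>1$.

\vskip 0.5cm

\noindent\textbf{Keywords:} Bike sharing, processor sharing, reflecting
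Brownian motion, interchange of limits, metastability.
\end{abstract}

\section{Introduction}

A bike sharing system can fail a user in two ways. A user who finds an
empty station is lost, and a rider who finds a full station is deflected
to another one. When demand is balanced, the stock of a station with $K$
docks resembles a random walk without drift. Both failures are then
expected to have probability of order $1/K$, so that they can be made
rare by building large stations.

Li, Qian and Fan \cite{LQF} develop this picture in a closed queueing
network whose nodes are the stations and the roads. A particular feature
of their model is that a processor-sharing road carries two classes of
bikes, first rides and deflected rides, with different service
requirements. They take docks and fleet of order $\sqrt n$, and assume
that the net input rate of every node, including every road, is
$O(1/\sqrt n)$. Their Theorem 1 states that idle times vanish on the
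fluid scale. Their Theorem 3 states convergence to a semimartingale
reflecting Brownian motion (SRBM). Their Section 7 approximates
steady-state performance by the stationary law of the SRBM.

The requirement that every road be saturated looks like a technical one,
and a natural improvement would allow the roads some spare capacity. We
show by an example that this can leave the diffusion limit intact while
destroying both the fluid limit from general initial states and the
steady-state approximation.

Three lines of earlier work are relevant. {\bf (a)} For bike sharing
models, see Fricker and Gast \cite{FG} and Tao and Pender \cite{TP} on
mean-field limits, Li et al.\ \cite{LFM} on the two-class network, and
Alwan and Ata \cite{AA} on a diffusion limit for closed networks with
infinite-server nodes. Fricker and Tibi \cite{FT} use the product form
of Economou and Fakinos \cite{EF}, which covers our ring when the two
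classes coincide. {\bf (b)} Steady-state Brownian approximations were
justified for open generalized Jackson networks by Gamarnik and Zeevi
\cite{GZ} and Budhiraja and Lee \cite{BL}. Gurvich \cite{Gu} treats a
family of multiclass networks under additional conditions on their fluid
models. {\bf (c)} Fluid oscillations that waste capacity go back to the
examples of Lu and Kumar \cite{LK} and Rybko and Stolyar \cite{RS}, and
for closed networks to Harrison and Nguyen \cite{HN}. Dai et al.\
\cite{DHV} show that stability need not be monotone in the service
rates. Metastability occurs in several large networks; see Gibbens et
al.\ \cite{GHK}, Baccelli et al.\ \cite{BRSV} and Puhalskii \cite{Pu}.
The closest phenomenon known to us is that of Perry and Whitt \cite{PW},
where a threshold control makes the fluid limit of two many-server pools
oscillate and lose throughput.

Our network is symmetric, has a fixed number of nodes, and has no
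priorities or control. Besides exhibiting an oscillating regime, we
prove that the regime described by the SRBM has exponentially small
stationary probability. To our knowledge, neither phenomenon has been
established for bike sharing networks.

{\bf Contributions of this paper:} We study a ring of $N\geq3$ stations
with $K$ docks each, $\lfloor cK\rfloor$ bikes, Poisson demand of rate
one and exponential rides. The roads have speed $1+\gamma$ with
$0\leq\gamma\leq1$, and the two classes have mean service requirements
$1$ and $r\geq1$. There are three results.

The first concerns the fluid limit. It holds whenever $\gamma\to0$
(Theorem \ref{thm:upper}). For small fixed $\gamma>0$, it holds from all
initial states if $r\leq2$ (Theorem \ref{thm:two}), and fails from some
initial states if $2<c<N$ and $(r-2)(c-2)>1$ (Theorem \ref{thm:jam}). So
$r=2$ is the exact threshold when all ring and fleet sizes are allowed.

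The second is a diffusion limit from parked initial states, valid for
every fixed $\gamma>0$, every $r$ and every non-integer $c$ (Theorem
\ref{thm:diff}).

The third is our main result (Theorem \ref{thm:main}). If $2<c<N$ and
$r$ is sufficiently large, then the steady-state fraction $\ell_K$ of
lost users satisfies
\[
\delta\gamma\leq\ell_K\leq B\gamma
\qquad\text{whenever }m_0/K\leq\gamma\leq\gamma_0,
\]
with positive constants that depend only on $N,c,r$. At $\gamma=0$, in
contrast, $\ell_K=O(1/K)$.

The mechanism is as follows. A road holding many first-class bikes
delivers them at rate $1+\gamma$. The next station therefore fills, and
deflects riders at rate $\gamma$. They slow the next road, whose output
falls to about $1-(r-2)\gamma$. For $r>2$ this starves the stations
downstream, and their bikes collect on that road. The jam has then moved
one step. We show that destroying such a jam has large-deviation cost at
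least of order $\gamma K/r$, while creating one has cost at most of
order $\gamma K/r^2$. Comparing entry and exit costs is the idea of
Freidlin and Wentzell \cite{FW}; here both bounds are proved directly.

{\bf Organization of this paper:} Section 2 specifies the ring, and
Section 3 constructs it as a closed network. Section 4 derives
approximate balance equations with exponential error bounds. Sections 5,
6 and 7 treat the fluid limit, the diffusion limit and the steady state,
respectively. Section 8 lists some open questions.

{\bf Useful notation:} Station indices are taken modulo $N$. For an
interval $(s,t]$ we write $\Delta f=f(t)-f(s)$ and $\Delta t=t-s$. The
relation $x=y\pm\eta$ means $|x-y|\leq\eta$, and $x^+=\max(x,0)$. The
letter $B$ denotes a finite constant that may change from line to line.
It never depends on $K$, on $\gamma$ or on the initial state.

\section{Model Description}

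In this section, we specify the example and relate it to the model of
\cite{LQF}.

\textbf{(1) Stations and roads:} There are $N\geq3$ stations with $K$
docks each. Road $j$ leads from station $j$ to station $j+1$. The fleet
has $M=\lfloor cK\rfloor$ bikes, where $0<c<N$.

\textbf{(2) Arrival processes:} Users arrive at the stations in
independent Poisson processes of rate one. A user who finds station $j$
empty is lost. Otherwise the user takes a bike onto road $j$, where it
is of the first class.

\textbf{(3) Returns:} A bike leaving road $j$ is parked at station $j+1$
if a dock is free. Otherwise it is deflected onto road $j+1$, where it
is of the second class.

\textbf{(4) Two classes of rides:} Each road is a processor-sharing
server of speed $\mu=1+\gamma$, where $0\leq\gamma\leq1$. Service
requirements are independent and exponential, with mean $1$ in the first
class and mean $r\geq1$ in the second.

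\begin{Rem}
In the notation of \cite{LQF}, we have
$p_{j\to j+1}=\alpha_{j\to j+1}=1$ and $n=K^2$. The heavy traffic
condition on first-class road traffic becomes $\gamma=O(1/K)$. We keep
$r$ fixed, and do not impose the further condition of \cite{LQF} that
second-class service rates tend to zero.

The roads of \cite{LQF} admit more than one reading. Processor sharing
is prescribed, and the balance equations use single-server busy times,
one for each class, but rates proportional to the number of riders also
appear. We use standard processor sharing, in which the two classes
share one finite capacity. We claim nothing about infinite-server roads,
and we use no result of \cite{LQF}.
\end{Rem}

\section{The Closed Queueing Network}

In this section, we construct the network from Poisson processes and
record its flow balance equations.

\textbf{(1) The state:} Let $Z_j$ be the number of bikes at station $j$.
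Let $Q_j^{(1)}$ and $Q_j^{(2)}$ be the numbers of bikes of the two
classes on road $j$, and put $Q_j=Q_j^{(1)}+Q_j^{(2)}$. These variables
form a finite Markov chain. From any state, all bikes can be brought to
road $1$ in the first class: move them forward one at a time, and let a
rental precede any return to a full station. Hence there is a unique
stationary law $\pi_K$, and it is invariant under rotation. Since demand
is Poisson,
\[
\ell_K=\pi_K(Z_1=0)
\]
is also the long-run fraction of lost users, from every initial state.

\textbf{(2) The service processes:} Let $A_j$ and $S_j$ be independent
Poisson processes of rates $1$ and $\mu$. The points of $A_j$ are the
users at station $j$. At a point of $S_j$, a bike on road $j$ is chosen
uniformly, if there is one. A first-class bike then completes its ride.
A second-class bike completes its ride with probability $1/r$; otherwise
we call the point \emph{wasted}.

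\textbf{(3) The counting processes:} Let $L_j$ count lost users and
$U_j$ deflections at station $j$, and put $L=\sum_jL_j$. On road $j$,
let $I_j$ count the points of $S_j$ that find it empty, $W_j$ the wasted
points, and $D_j$ the second-class completions. Then
\begin{align}
\Delta Q_j&=\Delta(A_j-S_j-L_j+U_j+I_j+W_j),\label{eq:Q}\\
\Delta Z_{j+1}&=\Delta(S_j-A_{j+1}-I_j-W_j-U_{j+1}+L_{j+1}),\label{eq:Z}\\
\Delta D_j&=\Delta U_j-\Delta Q_j^{(2)}.\label{eq:D}
\end{align}
The processes $L_j$, $U_j$ and $I_j$ jump only when $Z_j=0$, $Z_j=K$ and
$Q_j=0$, respectively, both just before the jump and at it. We often
apply a balance equation on an interval that starts or ends at the last
such jump.

The numbers $G_{j,1},G_{j,2},\ldots$ of wasted points between successive
second-class completions on road $j$ are i.i.d.\ geometric variables
with mean $r-1$. The process $W_j-(r-1)D_j$ is a martingale, and
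\begin{equation}
\sum_{k\leq D_j(t)}G_{j,k}\leq W_j(t)\leq\sum_{k\leq D_j(t)+1}G_{j,k}.
\label{eq:G}
\end{equation}

\section{The Joint Queueing Process}

In this section, we take $\gamma>0$ and study the network on the time
scale $K/\gamma$, on which a jam moves.

Put $m=\gamma K$ and $z_j(t)=Z_j(tK/\gamma)/K$. Define
$q_j,l_j,u_j,\iota_j,w_j$ in the same way from $Q_j,L_j,U_j,I_j,W_j$.
Times that accompany these lower-case processes are always scaled times.
Let
\[
x_{j+1}=z_{j+1}+q_j
\]
be the mass at, or heading to, station $j+1$.

For use in Section 7, we allow $A_j$ to have a predictable intensity
$1+\gamma e_j$ with $|e_j|\leq1$. In scaled time put
$a_j(t)=\int_0^te_j(s)\,ds$, so that $t-a_j(t)$ is nondecreasing. We
call $(e_j)$ a \emph{tilt}. After this section the tilt is zero, except
in the proof of Lemma \ref{lem:entry}.

\begin{Def}
Let $0<\eta<1$. A state is \emph{$\eta$-light} if
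$Q_j^{(2)}\leq\eta K/(4r)$ for all $j$. A path is \emph{$\eta$-regular}
on an interval if $K\geq1/\eta$ and, for all $j$ and all subintervals,
\begin{align}
\Delta q_j&=-\Delta t+\Delta(a_j-l_j+u_j+\iota_j+w_j)\pm\eta,
\label{R1}\\
\Delta z_{j+1}&=\Delta t-\Delta(a_{j+1}+\iota_j+w_j+u_{j+1}-l_{j+1})
\pm\eta,\label{R2}\\
\Delta x_{j+1}&=\Delta(a_j-l_j+u_j)-\Delta(a_{j+1}-l_{j+1}+u_{j+1})
\pm\eta,\label{R3}\\
\Delta w_j&=(r-1)\Delta u_j\pm\eta.\label{R4}
\end{align}
\end{Def}

On such a path all jumps have size at most $\eta$, and
$c-\eta\leq\sum_jx_j\leq c$.

\begin{Lem}\label{lem:basic}
On an $\eta$-regular interval $[s,t]$,
\begin{align}
q_j(t)&\leq\bigl(q_j(s)-\Delta t+\Delta a_j\bigr)^++r\Delta u_j+2\eta,
\label{F1}\\
\Delta u_j&\leq\Delta t-\Delta a_j+\eta.\label{F3}
\end{align}
Inequality \eqref{F3} needs only \eqref{R2}. If $a_j-a_{j+1}$ is
nonincreasing on $[s,t]$, then also
\begin{equation}
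x_{j+1}(t)\leq\max\Bigl\{x_{j+1}(s),\,\sup_{[s,t]}q_j\Bigr\}
+\Delta u_j+\eta.\label{F2}
\end{equation}
The first entry of the maximum can be omitted if station $j+1$ is empty
at some time in $[s,t]$.
\end{Lem}

\Pf For \eqref{F1}, apply \eqref{R1} and \eqref{R4} from the last jump
of $\iota_j$, or from $s$ if there is none. For \eqref{F2}, apply
\eqref{R3} from the last jump of $l_{j+1}$, or from $s$ if there is
none. The final assertion follows by starting at a time when station
$j+1$ is empty.

For \eqref{F3}, cut $(s,t]$ at each jump of $l_j$ for which the next
jump of $l_j+u_j$ in $(s,t]$ belongs to $u_j$. Within a piece, all jumps
of $u_j$ precede those of $l_j$. If $u_j$ jumps in a piece, apply
\eqref{R2} from its left end $s'$ to the last such jump. The increment
of $u_j$ is at most that of $t-a_j$ plus $\eta+z_j(s')-1$. Every piece
except the first has $z_j(s')=0$, so summation gives \eqref{F3}. \eop

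It is essential below that the exponent in the next lemma does not
depend on $r$.

\begin{Lem}\label{lem:regular}
Given $N,r,\eta$, there is $\gamma_0>0$ with the following property. For
each $T\geq1$ there is $B$ such that, for $0<\gamma\leq\gamma_0$ and any
$K$, tilt and initial state, the following statements hold outside an
event of probability at most
\[
B\exp\bigl(-\eta^2m/(128T)\bigr).
\]
The state is $\eta$-light throughout $[1/4,T]$. The path is
$\eta$-regular on $[1/4,T]$, and on $[0,T]$ if the initial state is
$\eta$-light.
\end{Lem}

\Pf By enlarging $B$, we may assume that $m\geq1$ and $K\geq8r/\eta$.
Let $X$ be a compensated counting process with intensity at most $2$.
For $|\theta|\leq1$, the process $\exp(\theta X(t)-2\theta^2t)$ is a
supermartingale. Hence
\begin{equation}
P\Bigl(\sup_{t\leq H}|X(t)|\geq y\Bigr)\leq2e^{-y^2/(8H)},
\qquad0<y\leq4H.\label{eq:exp}
\end{equation}
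Apply this to all $A_j$ and $S_j$ with $H=TK/\gamma$ and $y=\eta K/4$.
Outside an event of probability $4N\exp(-\eta^2m/(128T))$, equations
\eqref{eq:Q}, \eqref{eq:Z} and their sum give \eqref{R1}--\eqref{R3} on
$[0,T]$.

Next we bound the second class. Put $\varepsilon=\eta/(8r)$, choose
$h\geq1$ with $Ne^{-h/(rN)}\leq\varepsilon/2$, and require
$\gamma_0\leq\varepsilon/(8h)$. Consider the real-time blocks
$[khK,(k+2)hK]$ for integers $0\leq k\leq T/(\gamma h)$. For a given
block and road $j$, each of the following statements fails with
probability at most $Be^{-\kappa K}$, where $\kappa=\kappa(N,r,\eta)>0$.
\begin{itemize}
\item At most $\varepsilon K$ bikes are deflected onto road $j$ during
the block. Indeed, by \eqref{eq:exp}, relation \eqref{R2} holds there
with error $\varepsilon/2$ outside such an event. Then \eqref{F3} gives
$\Delta u_j\leq4\gamma h+\varepsilon/2\leq\varepsilon$.
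\item At most $\varepsilon K$ of the second-class rides in progress on
road $j$ at time $khK$ are unfinished at time $(k+1)hK$. Indeed, each
ends at rate at least $1/(rNK)$. Their number is therefore dominated by
a binomial variable with parameters $NK$ and $e^{-h/(rN)}$, and
Hoeffding's inequality applies.
\end{itemize}
There are at most $2TK$ blocks, since $1/\gamma\leq K$. If
$\gamma_0\leq\kappa/2$, the total failure probability is at most
$Be^{-m}$. Otherwise $Q_j^{(2)}\leq2\varepsilon K$ from real time $hK$
on, and $Q_j^{(2)}\leq Q_j^{(2)}(0)+\varepsilon K$ before that. As
$\gamma h\leq1/4$, this proves lightness. It also gives
$(r-1)|\Delta Q_j^{(2)}|\leq3\eta K/8$ on the interval where regularity
is claimed.

Finally, \eqref{eq:D} and \eqref{F3} give
$D_j\leq(N+2T+1)K\leq2NTK$ up to scaled time $T$. By the maximal form of
Bernstein's inequality, the first $3NTK$ partial sums of
$G_{j,k}-(r-1)$ lie within $\eta K/8$ of zero, except with probability
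$2\exp(-\kappa'\eta^2K/T)$, where $\kappa'=\kappa'(N,r)>0$. This is
small enough if $\gamma_0\leq\kappa'$. By \eqref{eq:G}, we then have
$|W_j-(r-1)D_j|\leq\eta K/4$. Together with \eqref{eq:D}, this gives
\eqref{R4}. \eop

\section{Fluid Limits}

In this section, we find conditions under which stations are empty for a
vanishing fraction of time, and then construct the travelling jam.

Let $Y^0(t)=\sum_j\int_0^t1\{Z_j(s)=0\}\,ds$. We say that \emph{the
fluid limit holds} if $Y^0(K^2t)/K^2\to0$ in probability as
$K\to\infty$, for every $t$ and every sequence of initial states. This
is the assertion about stations in Theorem 1 of \cite{LQF}, whose
initial condition, queue lengths $o(n)$, is met by all our states. Since
$L-Y^0$ is a martingale with variance at most $Nt$, we may replace $Y^0$
by $L$.

The proof of the first theorem uses an oscillation bound of the type in
Dai and Williams \cite{DW}, which is elementary on a ring.

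\begin{The}\label{thm:upper}
There is $B=B(N,c)$ such that, for all $r\geq1$, $0\leq\gamma\leq1$, $K$
and initial states,
\[
EL(t)\leq Br\bigl(K+(\gamma+1/K)t\bigr).
\]
Consequently $\ell_K\leq Br(\gamma+1/K)$, and for fixed $r$ the fluid
limit holds whenever $\gamma=\gamma_K\to0$.
\end{The}

\Pf Write $\Phi(t)=K+(\gamma+1/K)t$. Bikes reach station $j$ at rate at
most $\mu$. So the drift of $Z_j^2$ is at most $(2K+1)\gamma+2$ minus
$2K+1$ times the intensity of $U_j$. It follows that
$EU_j(t)\leq\Phi(t)$. By \eqref{eq:D},
$EW_j(t)=(r-1)ED_j(t)\leq r(N+1)\Phi(t)$.

List the nodes cyclically as $(V_k)=(Z_1,Q_1,\ldots,Z_N,Q_N)$, and put
$(R_k)=(L_1,I_1,\ldots,L_N,I_N)$. Equations \eqref{eq:Q} and
\eqref{eq:Z} read
\[
\Delta V_k=\Delta\phi_k+\Delta R_k-\Delta R_{k-1},
\]
where $\phi_k$ is $A_j-S_j+U_j+W_j$ or $S_j-A_{j+1}-W_j-U_{j+1}$. Put
$y=M/(4N)$. We may assume $y\geq8$, since $EL(t)\leq Nt$ covers bounded
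$K$.

Suppose that on $[s,t]$ every $\phi_k$ stays within $y$ of its initial
value. If $\Delta R_k>0$, the equation up to the last jump of $R_k$
gives
\[
\Delta R_k\leq\Delta R_{k-1}+y-V_k(s).
\]
This cannot hold for all $k$, because summation would give $M\leq2Ny$.
So one $\Delta R_k$ is zero, and going round the ring shows that all are
at most $2Ny\leq M$.

Now cut time at stopping times. End a piece when a compensated $A_j$ or
$S_j$ has moved by at least $y/8$, or when
$\Psi(t)=\gamma t+\sum_j(U_j+W_j)(t)$ has increased by at least $y/8$.
Jumps have size at most $1\leq y/8$, so the preceding bound applies to
each piece. By orthogonality of martingale increments, the expected
number of pieces completed by time $t$ is at most
$192Nt/y^2+8E\Psi(t)/y$. Each piece contributes at most $NM$ to $L$,
which proves the bound on $EL(t)$. Under $\pi_K$ we have
$EL(t)=N\ell_Kt$, and the other assertions follow. \eop

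\begin{The}\label{thm:two}
Let $1\leq r\leq2$. There is $\gamma_0=\gamma_0(N,c,r)>0$ such that, for
every fixed $\gamma\in(0,\gamma_0]$, the fluid limit holds and
$\ell_K\to0$.
\end{The}

\Pf Fix $\eta$ with $(4N+1)\eta<\min(c,1/2)$. We claim that each $l_j$
increases by at most $4N\eta$ on an $\eta$-regular interval of any
length. Start the clock and the counting processes at its left end. By
\eqref{R4} and \eqref{F3}, $\Delta w_j\leq\Delta t+2\eta$. Thus
\eqref{R2} gives
\begin{equation}
\Delta z_{j+1}\geq\Delta l_{j+1}-\Delta u_{j+1}-3\eta
\qquad\text{whenever }\Delta\iota_j=0.\label{eq:nodeficit}
\end{equation}

Take $t$ with $\max_jl_j(t)\leq1/2$, and suppose $l_{j+1}(t)>3\eta$. Let
$t'$ be the last jump of $l_{j+1}$ by time $t$. Let $s$ be the last jump
of $\iota_j$ before $t'$, or $0$ if there is none. The process $u_{j+1}$
has no jump in $(s,t']$, since \eqref{eq:nodeficit} from the last one
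would give $-1\geq-3\eta$. Hence
\[
z_{j+1}(s)+l_{j+1}(t)-l_{j+1}(s)\leq3\eta.
\]
This excludes $s=0$. So $q_j(s)=0$ and $x_{j+1}(s)=z_{j+1}(s)\leq3\eta$.
Nor does $u_{j+1}$ jump before $s$, since \eqref{R3} from the last such
jump would give $x_{j+1}(s)\geq1/2-\eta$. Now \eqref{R3} on $[0,s]$ and
the last display yield
\[
l_{j+1}(t)\leq l_j(t)-x_{j+1}(0)+4\eta.
\]
This cannot hold for all $j$, because $c-\eta>4N\eta$. So some
$l_k(t)\leq3\eta$, and going round the ring gives
$\max_jl_j(t)\leq4N\eta$. One further jump leaves the maximum below
$1/2$. Induction over the jumps proves the claim.

Take $\gamma_0$ from Lemma \ref{lem:regular}; it does not depend on $T$.
Use $L\leq\sum_jA_j$ on the initial scaled interval $[0,1/4]$ and, with
the Cauchy--Schwarz inequality, on the exceptional event. For fixed
$\gamma$ and $T$, uniformly in the initial state,
\[
EL(TK/\gamma)\leq NK/(4\gamma)+NK+o(K).
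\]
The Markov property gives $\limsup_KEL(K^2t)/K^2\leq2Nt/T$, again
uniformly. Let $T\to\infty$. Starting from $\pi_K$ gives $\ell_K\to0$.
\eop

For the rest of this section, assume that $2<c<N$ and $(r-2)(c-2)>1$.
Then $r>2$, and
\begin{equation}
d:=c-2-\frac{c-1}{r-1}>0,\qquad\frac{r-1}{r-2}<N.\label{eq:d}
\end{equation}

\begin{Def}
The \emph{jam set} $J_j(\eta)$ consists of the states in which
$z_{j+1}\leq1/2$ and the scaled mass outside station $j$, road $j$ and
station $j+1$ is at most $3N\eta$.
\end{Def}

The next lemma shows that a jam moves one step and is reproduced with
the same tolerance.

\begin{Lem}\label{lem:cycle}
There is $\eta_0=\eta_0(N)>0$ with the following property. Let
$\eta\leq\eta_0\min(d,1)$ and $T=N+r$, and let a path start in
$J_1(\eta)$ and be $\eta$-regular on $[0,T]$. Let $\tau$ be the first
time at which road $1$ is empty or one of the stations $3,\ldots,N$ is
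full, capped at $T$. Then $1/4\leq\tau<T$, the state at time $\tau$ lies
in $J_2(\eta)$, and
\[
l_1(\tau)\geq d/2,\qquad\sum_jq_j\geq(c-2)/2\ \text{ on }[0,\tau].
\]
\end{Lem}

\Pf The constants in $O(\eta)$ depend only on $N$. On $[0,\tau]$ we have
$\iota_1=0$ and $u_3=\cdots=u_N=0$. So \eqref{F1} and \eqref{F2} give,
for $t\leq\tau$,
\begin{equation}
q_j(t)\leq(3N\eta-t)^++2\eta\quad(3\leq j\leq N),\qquad
x_j(t)=O(\eta)\quad(4\leq j\leq N).\label{eq:rest}
\end{equation}

\textbf{Step 1: Station $1$ deflects few bikes.} Let $\sigma$ be the
last jump of $u_1$ in $[0,\tau]$, or $0$ if there is none. If
$\sigma>0$, then $x_1(\sigma)\geq1$. By \eqref{F2} and \eqref{eq:rest},
station $1$ has then not been empty before $\sigma$, so $l_1(\sigma)=0$.
Since $x_1(0)\leq1+3N\eta$, relation \eqref{R3} gives
\begin{equation}
u_1(\tau)+l_N(\sigma)\leq(3N+1)\eta.\label{eq:u1}
\end{equation}
This also holds if $\sigma=0$. By \eqref{R4},
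$w_1(\tau)=(r-1)O(\eta)$. Now \eqref{R1} for road $1$ gives
$\tau\leq N+rO(\eta)<T$.

\textbf{Step 2: Up to time $\sigma$, the mass $x_3$ is small.} Summing
\eqref{R3} for $x_4,\ldots,x_N$ gives
$l_3(\sigma)\leq l_N(\sigma)+O(\eta)=O(\eta)$. For $N=3$ this is already
contained in \eqref{eq:u1}. Hence, by \eqref{R3},
\[
x_3(t)\leq u_2(t)+O(\eta),\qquad t\leq\sigma.
\]
Suppose $u_2(\sigma)>0$, and let $s$ be the first time at which station
$2$ is full. Then $u_2(s)=0$ and $z_3(s)=O(\eta)$. On $(s,\sigma]$,
apply \eqref{R2} to station $2$, where $\Delta z_2\leq0$, and to station
$3$, where $\Delta z_3\geq-O(\eta)$. Using \eqref{R4}, we obtain
\[
\sigma-s\leq u_2(\sigma)+(r-1)O(\eta),\qquad
(r-1)u_2(\sigma)\leq\sigma-s+O(\eta).
\]
Thus $(r-2)u_2(\sigma)\leq(r-1)O(\eta)$, and \eqref{eq:d} gives
$u_2(\sigma)=O(\eta)$. In all cases, $x_3=O(\eta)$ on $[0,\sigma]$.

\textbf{Step 3: Station $2$ fills and road $1$ empties.} Let $\rho$ be
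the first time in $[\sigma,\tau]$ at which station $2$ is full, or
$\tau$ if there is none. On $[\sigma,\rho]$ the process $u_2$ is
constant, so \eqref{F1} and \eqref{F2} keep $x_3=O(\eta)$. By
\eqref{eq:rest} and conservation of mass,
\begin{equation}
q_1\geq c-2-O(\eta)\qquad\text{on }[0,\rho].\label{eq:q1}
\end{equation}
Neither event defining $\tau$ has occurred by time $\rho$. Since
$\tau<T$, it follows that $\rho<\tau$ and $z_2(\rho)=1$. Relation
\eqref{R2}, from time $0$ or from the last jump of $l_2$ before $\rho$,
shows that $\rho\geq1/2-\eta\geq\max(1/4,3N\eta)$.

On subintervals of $[\rho,\tau]$ we have $\Delta u_1=0$ and
$\Delta w_1\leq\eta$. Hence
\[
\Delta z_2=\Delta t-\Delta u_2+\Delta l_2\pm2\eta.
\]
Applying this from $\rho$ or from the last jump of $u_2$ gives
$z_2\geq1-2\eta$. So $l_2$ is constant there, and
\begin{equation}
\Delta u_2=\Delta t\pm4\eta,\qquad
\Delta w_2\geq\Delta u_2-\eta\geq\Delta t-5\eta.\label{eq:u2}
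\end{equation}
Then \eqref{R2}, from $\rho$ or from the last jump of $l_3$, gives
$z_3\leq z_3(\rho)+6\eta$. Thus $z_3,\ldots,z_N$ are $O(\eta)$ on all of
$[0,\tau]$. This proves that $q_1(\tau)=0$, that $z_3(\tau)\leq1/2$, and
that $\sum_jq_j\geq c-2-O(\eta)\geq(c-2)/2$.

\textbf{Step 4: The other stations are emptied.} All increments are now
over $(\rho,\tau]$. By \eqref{R1}, \eqref{R4} and \eqref{eq:u2},
\[
c-1+2\eta\geq q_2(\tau)\geq r\Delta u_2-\Delta t-2\eta
\geq(r-1)\Delta u_2-6\eta.
\]
Therefore $\Delta t\leq(c-1)/(r-1)+12\eta$. Relation \eqref{R1} for road
$1$ and \eqref{eq:q1} give
\[
\Delta l_1\geq q_1(\rho)-\Delta t-\eta\geq d-O(\eta)\geq d/2.
\]
In particular, station $1$ is empty at some time in $(\rho,\tau]$. On
this interval $q_3,\ldots,q_N\leq2\eta$ by \eqref{eq:rest}. So
\eqref{F2} gives $x_1(\tau)\leq3\eta$, and \eqref{R3} then gives
$\Delta l_N\geq\Delta l_1-4\eta>0$. The same argument, for
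$j=N,N-1,\ldots,4$ in turn, gives $x_j(\tau)\leq3\eta$ and
$\Delta l_{j-1}\geq\Delta l_j-4\eta>0$. At time $\tau$, the mass outside
station $2$, road $2$ and station $3$ is therefore
\[
q_1+x_1+x_4+\cdots+x_N\leq3N\eta,
\]
as required. \eop

\begin{The}\label{thm:jam}
(Failure of the Fluid Limit) Let $2<c<N$ and $(r-2)(c-2)>1$. Take $\eta$
as in Lemma \ref{lem:cycle}, and put $b=\eta^2/(128(N+r))$. There are
$\gamma_0>0$ and $B$ such that the following holds for
$0<\gamma\leq\gamma_0$, any real time $t$, and any $\eta$-light initial
state in $\bigcup_jJ_j(\eta)$. With probability at least
$1-B(1+\gamma t/K)e^{-b\gamma K}$,
\[
L(t)\geq\frac d2\Bigl(\frac{\gamma t}{N+r}-K\Bigr)
\qquad\text{and}\qquad
\min_{s\leq t}\sum_jQ_j(s)\geq\frac{c-2}2K.
\]
In particular, the fluid limit fails for every fixed
$\gamma\in(0,\gamma_0]$.
\end{The}

\Pf Apply Lemmas \ref{lem:regular} and \ref{lem:cycle} with $T=N+r$.
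Except with probability $Be^{-bm}$, the chain completes a step that ends
at a stopping time in an $\eta$-light state of the next jam set. Iterate
by the strong Markov property and rotation symmetry. A successful step
takes scaled time between $1/4$ and $N+r$. So $\lceil4\gamma t/K\rceil$
successful steps cover the real interval $[0,t]$, and at least
$\gamma t/((N+r)K)-1$ of them end by time $t$. Each loses at least
$dK/2$ users. A union bound proves the estimate.

For the last assertion, start with all bikes on road $1$ in the first
class, which is an $\eta$-light state of $J_1(\eta)$, and take $t=K^2$.
\eop

\begin{Rem}
Every $r>2$ satisfies the hypotheses of Theorem \ref{thm:jam} for
suitable $N$ and $c$. Hence the constant $2$ in Theorem \ref{thm:two}
cannot be increased. For five stations with half as many bikes as docks,
Theorem \ref{thm:jam} applies to all $r>4$.
\end{Rem}

\section{Diffusion Limits}

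In this section, we show that a system started with all bikes parked has
an ordinary diffusion limit, in which the jam is invisible.

We use the two-sided reflection map; see Whitt \cite[Section 14.8]{Wh}.
Let $f$ be right continuous with left limits, with $f(0)\in[0,1]$. There
is a unique triple $(z,l,u)$ with $z=f+l-u\in[0,1]$, where $l$ and $u$
are nondecreasing from zero and increase only when $z=0$ and $z=1$,
respectively. The triple depends continuously on $f$ under uniform
convergence on compact sets. For continuous $f$, we also have
\begin{equation}
|l(t)-u(t)|\leq\sup_{s\leq t}|f(s)-f(0)|,\label{eq:refl}
\end{equation}
because $l-u$ reaches a new maximum only when $z=0$, and a new minimum
only when $z=1$.

Let $\beta_1,\ldots,\beta_N$ be independent standard Brownian motions,
and let
\[
\mathcal S=\Bigl\{z\in[0,1]^N:\sum_jz_j=c\Bigr\}.
\]
For $z^0\in\mathcal S$, consider the SRBM equations
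\begin{equation}
\tilde Z_j=z_j^0+\beta_{j-1}-\beta_j-(\tilde L_{j-1}-\tilde U_{j-1})
+\tilde L_j-\tilde U_j\in[0,1].\label{eq:SRBM}
\end{equation}
Here $\tilde L_j$ and $\tilde U_j$ are continuous and nondecreasing from
zero, and increase only when $\tilde Z_j=0$ and $\tilde Z_j=1$,
respectively. Neither $\gamma$ nor $r$ appears in these equations.

\begin{The}\label{thm:diff}
(Diffusion Limit) Fix $\gamma\in(0,1]$, $r\geq1$ and a non-integer
$c\in(0,N)$. Then \eqref{eq:SRBM} has a pathwise unique solution. If all
bikes are parked at time $0$ and $Z(0)/K\to z^0$, then
\[
K^{-1}(Z_j,Q_j,L_j,U_j)_{j\leq N}(K^2\,\cdot)\Rightarrow
(\tilde Z_j,0,\tilde L_j,\tilde U_j)_{j\leq N}.
\]
\end{The}

\Pf By Donsker's theorem, the law of large numbers and Skorohod's
representation, we may assume the following convergences, almost surely
and uniformly on compact sets:
\[
K^{-1}\bigl(A_j(K^2t)-K^2t\bigr)\to\beta_j(t),\qquad
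K^{-1}\sum_{k\leq Kx}G_{j,k}\to(r-1)x.
\]
We may also assume that $K^{-1}(S_j(K^2t)-\mu K^2t)$ has a continuous
limit. Fix such an outcome and a finite horizon. In this proof, time is
measured in units of $K^2$.

Put $\kappa=\mathrm{dist}(c,\mathbb Z)/N$. Every point of $\mathcal S$
has a coordinate in $[\kappa,1-\kappa]$. Choose $h>0$ so that each
$\beta_j$ oscillates by at most $\kappa/(4N)$ on intervals of length $h$
within the horizon. We proceed through these intervals one at a time. It
suffices to treat $[0,h]$ under the weaker assumptions $Z(0)/K\to z^0$
and $Q_j(0)=o(K)$. Rotate so that $z_N^0\in[\kappa,1-\kappa]$.

Set $\tilde L_N=\tilde U_N=0$. For $j=1,\ldots,N-1$ in turn, define
$(\tilde Z_j,\tilde L_j,\tilde U_j)$ from \eqref{eq:SRBM} by the
reflection map. By \eqref{eq:refl},
$|\tilde L_j-\tilde U_j|\leq j\kappa/(2N)$. The coordinate $\tilde Z_N$
given by \eqref{eq:SRBM} therefore stays within $\kappa/2$ of $z_N^0$,
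and we have a solution on $[0,h]$. Any other solution agrees with it
until its last coordinate reaches $0$ or $1$, and hence on all of
$[0,h]$.

Let $\tau_K$ be the first time at which station $N$ is empty or full,
capped at $h$. We work uniformly on $[0,\tau_K]$, and use induction in
the order $j=N,1,\ldots,N-1$. Suppose that $L_j/K$ and $U_j/K$ converge
to $\tilde L_j$ and $\tilde U_j$, which is trivially true for $j=N$.

Given $t$, let $s$ be the last jump of $I_j$ by time $t$, or $0$ if
there is none. Then $Q_j(s)=o(K)$. By \eqref{eq:D}, $D_j=O(K)$ and
$\Delta D_j\leq\Delta U_j+o(K)$. So \eqref{eq:G} gives
$\Delta W_j\leq(r-1)\Delta U_j+o(K)$. Equation \eqref{eq:Q} now yields
\[
Q_j(t)/K\leq-\gamma K(t-s)+\omega(t-s)+o(1),
\]
where $\omega$ is a bounded modulus of continuity that does not depend
on $K$. Hence $Q_j/K\to0$ uniformly. Adding \eqref{eq:Q} and
\eqref{eq:Z}, we get
\[
Z_{j+1}=Z_{j+1}(0)+A_j-A_{j+1}-(L_j-U_j)+o(K)+L_{j+1}-U_{j+1}.
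\]
If $j+1\neq N$, continuity of the reflection map gives the convergence
of $(Z_{j+1},L_{j+1},U_{j+1})/K$ and continues the induction. If
$j+1=N$, the same equation shows that $Z_N/K$ is uniformly close to
$\tilde Z_N$. Thus $\tau_K=h$ for large $K$, and the convergence holds
on all of $[0,h]$. \eop

\section{Performance Analysis}

In this section, we prove that for large $r$ and small fixed $\gamma>0$
the steady state lies far from the state space of the diffusion limit.

We assume $2<c<N$. Call a state \emph{$\zeta$-quiet} if
$\sum_jq_j\leq\zeta$. We first bound the cost of creating a jam from a
quiet state. A very small tilt fills one station. A tilt of size about
$2/r$ at that station then produces enough deflections to overload its
road.

\begin{Lem}\label{lem:entry}
Let $r\geq3$ and $0<\eta<1$. There are $\zeta\in(0,(c-2)/2)$,
$\gamma_0>0$, $m_0$ and $T_1$ with the following property. If
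$\gamma\leq\gamma_0$ and $m\geq m_0$, then from any $\zeta$-quiet state
the chain visits an $\eta$-light state of $\bigcup_jJ_j(\eta)$ by scaled
time $T_1$ with probability at least
\[
\tfrac14\exp(-8N^2m/r^2).
\]
\end{Lem}

\Pf Put
\[
g=1-\frac cN,\qquad\varepsilon=\frac g{Nr^2},\qquad
\theta=\frac2{r-1},\qquad T_1=\frac1\varepsilon+N.
\]
Rotate so that $x_1(0)\leq c/N$. Let $\sigma$ be the first time at which
station $1$ is full, capped at $1/\varepsilon$. Let $P'$ be the law
under the following tilt. On $(0,\sigma]$, take $e_j=(j-1)\varepsilon$
for $j=1,\ldots,N$. On $(\sigma,\sigma+N]$, take $e_1=-\theta$ and all
other $e_j$ zero. Afterwards the tilt is zero.

Let $\xi\leq\eta$ be small in terms of $N,c,r,\eta$, and put
$\zeta=\xi/(4r)$. A $\zeta$-quiet state is $\xi$-light. By Lemma
\ref{lem:regular}, for suitable $\gamma_0$ and $m_0$, the following
event has $P'$-probability at least $1/2$: the path is $\xi$-regular on
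$[0,T_1]$ and $\xi$-light on $[1/4,T_1]$. We show that a jam forms on
this event. The constants in $O(\xi)$ may depend on $N,c,r$.

\textbf{Step 1: Station $1$ fills.} We have $u_1(\sigma)=0$. Suppose
that $u_j(\sigma)=O(\xi)$ for some $1\leq j<N$. By \eqref{F1},
$q_j=O(\xi)$ on $[0,\sigma]$. Let $t\leq\sigma$. If station $j+1$ has
been empty by time $t$, then \eqref{F2} gives $x_{j+1}(t)=O(\xi)$.
Otherwise \eqref{R3} gives
\[
x_{j+1}(t)+u_{j+1}(t)\leq1-\varepsilon t+O(\xi).
\]
At a jump of $u_{j+1}$ we have $x_{j+1}\geq1$, so the second case
applies. Hence $u_{j+1}(\sigma)=O(\xi)$. By induction, all $u_j$ and
$q_j$ are $O(\xi)$ on $[0,\sigma]$, and
\[
x_j(t)\leq(1-\varepsilon t)^++O(\xi),\qquad2\leq j\leq N.
\]
If $\sigma=1/\varepsilon$, the total mass would be at most $1+O(\xi)$,
which is impossible. So station $1$ is full at time $\sigma$. Relation
\eqref{R3}, from time $0$ or from the last jump of $l_1$, gives
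\[
1\leq c/N+(N-1)\varepsilon\sigma+O(\xi).
\]
Consequently $\sigma\geq r^2$, and $x_j(\sigma)\leq1-g/N$ for
$2\leq j\leq N$.

\textbf{Step 2: Road $1$ collects the fleet.} Let $\tau\geq\sigma$ be
the first time at which one of the stations $2,\ldots,N$ is full, or
each of them has been empty at some time since $\sigma$. Cap $\tau$ at
$\sigma+N$. We work on $[\sigma,\tau]$, where $u_2,\ldots,u_N$ are
constant and hence $q_2,\ldots,q_N=O(\xi)$. For $3\leq j\leq N$,
\eqref{F2} gives $x_j\leq1-g/N+O(\xi)$, and gives $x_j=O(\xi)$ once
station $j$ has been empty.

Some station $k\in\{2,\ldots,N\}$ is never empty on $[\sigma,\tau)$, so
$\Delta l_k=0$ over $(\sigma,\tau]$. For $2\leq j<N$, relation
\eqref{R3} up to the last jump of $l_{j+1}$ gives
$\Delta l_{j+1}\leq\Delta l_j+O(\xi)$. Thus $\Delta l_N=O(\xi)$. On
every subinterval we therefore have
\[
\Delta x_1=\theta\Delta t-\Delta u_1+\Delta l_1+O(\xi).
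\]
Applying this from $\sigma$ or from the last jump of $u_1$ shows that
$z_1=1-O(\xi)$. So $l_1$ is constant,
$\Delta u_1=\theta\Delta t+O(\xi)$, and $\Delta w_1=2\Delta t+O(\xi)$.
Relations \eqref{R1} and \eqref{R2} now give
\[
\Delta q_1\geq\Delta t-O(\xi),\qquad\Delta z_2\leq\Delta l_2+O(\xi).
\]
The first inequality gives $\tau-\sigma\leq c+O(\xi)<N$. The second
gives $z_2\leq1-g/N+O(\xi)$, and gives $z_2=O(\xi)$ once station $2$ has
been empty.

None of the stations $2,\ldots,N$ is full at time $\tau$, so all of them
have been empty. Hence $z_2,x_3,\ldots,x_N,q_N$ are $O(\xi)$ at time
$\tau$. For small $\xi$ this state lies in $J_1(\eta)$. It is
$\eta$-light because $\tau\geq r^2$.

\textbf{Step 3: Removing the tilt.} Along every path,
\[
\sum_j\int_0^{T_1}e_j^2\,dt\leq N^3\varepsilon+N\theta^2\leq4N^2/r^2.
\]
Changing the intensity of a unit Poisson process to $\lambda$ produces
relative entropy at rate $\lambda\log\lambda-\lambda+1\leq(\lambda-1)^2$.
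The relative entropy $\mathcal H$ of $P'$ with respect to $P$ is
therefore at most
\[
\gamma^2\cdot\frac K\gamma\cdot\frac{4N^2}{r^2}=\frac{4N^2m}{r^2}.
\]
Every event $F$ satisfies the entropy inequality
$P'(F)\log(1/P(F))\leq\mathcal H+\log2$. With $P'(F)\geq1/2$, this gives
$P(F)\geq\frac14e^{-2\mathcal H}$. \eop

The chain may have congested regimes other than our jam. The next lemma
makes it unnecessary to classify them.

\begin{Lem}\label{lem:loss}
Given $r\geq1$ and $\zeta>0$, there are $\xi>0$ and an integer $T_2$
with the following property. A path that is $\xi$-regular on an interval
of length $T_2$ either visits a $\zeta$-quiet state there, or satisfies
$\sum_j\Delta l_j\geq(N-c)/2$ over that interval.
\end{Lem}

\Pf Take $\xi<\min(N-c,\zeta)/(4N)$, an integer $k\geq6N^2r/\zeta$, and
$T_2=kN$. Suppose that $\sum_j\Delta l_j<(N-c)/2$. If $u_j$ jumps in the
interval, then \eqref{R3} from its last jump shows that the final value
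of $x_j$ is at least $1-\Delta l_{j-1}-\xi$. This cannot hold for all
$j$, since the total mass is at most $c$. So one $\Delta u_j$ is zero.

With $s$ the left end of the interval, \eqref{R3} also gives
\[
\Delta u_{j+1}\leq\Delta u_j+\Delta l_{j+1}+x_{j+1}(s)+\xi.
\]
Going round the ring, we obtain $\Delta u_j\leq3N$ for all $j$. Divide
the interval into $k$ parts of length $N$. On one of them, $\sum_ju_j$
increases by at most $3N^2/k$. At the end of that part, \eqref{F1} gives
$\sum_jq_j\leq3N^2r/k+2N\xi\leq\zeta$. \eop

\begin{The}\label{thm:main}
(Steady-State Lower Bound) Let $N\geq3$ and $2<c<N$. There is
$r_0=r_0(N,c)$ with the following property. For each $r\geq r_0$ there
are positive constants $\gamma_0,m_0,\delta,\zeta,B$ such that, whenever
$m_0/K\leq\gamma\leq\gamma_0$,
\begin{equation}
\delta\gamma\leq\ell_K\leq B\gamma\label{eq:main1}
\end{equation}
and
\begin{equation}
\pi_K\Bigl(\sum_jQ_j\leq\zeta K\Bigr)\leq
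B\exp(-8N^2\gamma K/r^2).\label{eq:main2}
\end{equation}
\end{The}

\Pf For all large $r$ we have $d\geq(c-2)/2$. So one value of $\eta$,
depending only on $N$ and $c$, serves in Theorem \ref{thm:jam} for all
these $r$. Choose $r_0\geq3$ so large that, in addition,
\[
b=\frac{\eta^2}{128(N+r)}\geq2b',\qquad\text{where }b'=\frac{8N^2}{r^2},
\]
for all $r\geq r_0$. Fix such an $r$. Take $\zeta$ and $T_1$ from Lemma
\ref{lem:entry}, and then $\xi$ and $T_2$ from Lemma \ref{lem:loss}.
Take $\gamma_0$ small enough for Theorem \ref{thm:jam}, Lemma
\ref{lem:entry}, and Lemma \ref{lem:regular} with error $\xi$. We
enlarge $m_0$ as needed.

Run the chain from $\pi_K$, in scaled time. Let $p$ be the probability
that it visits a $\zeta$-quiet state during $[0,1]$. Put $T'=T_1+1$ and
$H=\lfloor e^{bm}/B'\rfloor$. By Theorem \ref{thm:jam}, if the constants
$B'$ and $m_0$ are large, a chain started in an $\eta$-light jam state
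avoids all $\zeta$-quiet states for time $H+T'$ with probability at
least $1/2$.

Let $F_k$ be the event that the chain visits a $\zeta$-quiet state
during $[k,k+T']$ and none during $[k+T',k+T'+H]$. By stationarity,
Lemma \ref{lem:entry} and the strong Markov property,
\[
P(F_k)\geq\tfrac18\,p\,e^{-b'm}.
\]
The events $F_k$ and $F_{k'}$ are disjoint when $T'\leq k'-k\leq H$. So
at most $T'+1$ of $F_0,\ldots,F_H$ can occur together. Taking
expectations gives
\[
p\leq\frac{8(T'+1)e^{b'm}}{H+1}\leq Be^{-(b-b')m}\leq Be^{-b'm}.
\]
This proves \eqref{eq:main2}.

The probability of a $\zeta$-quiet visit during $[1,1+T_2]$ is at most
$T_2p$. By Lemma \ref{lem:regular}, for large $m_0$ the path is
$\xi$-regular on this interval and makes no such visit, with probability
at least $1/2$. The expected number of users lost in the interval is
$N\ell_KT_2K/\gamma$. By Lemma \ref{lem:loss}, it is at least
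$(N-c)K/4$. This gives the lower bound in \eqref{eq:main1}, with
$\delta=(N-c)/(4NT_2)$. The upper bound follows from Theorem
\ref{thm:upper}, since $1/K\leq\gamma/m_0$. \eop

We end with three consequences. Fix a non-integer $c\in(2,N)$,
$r\geq r_0$ and $\gamma\in(0,\gamma_0]$, and let $K\to\infty$.

{\bf (1) The limits cannot be interchanged.} By \eqref{eq:main2}, every
weak limit of the stationary law of $Z/K$ is supported on
$\{\sum_jz_j\leq c-\zeta\}$. This set is disjoint from the state space
$\mathcal S$ of the diffusion limit. From a parked start, the fraction
of users lost by time $K^2t$ is $O(1/K)$ in probability for each fixed
$t>0$. In the long run it is at least $\delta\gamma$.

{\bf (2) The SRBM does not determine steady-state performance.} The ring
with $r=1$ has the same diffusion limit. By the product form for
blocking and rerouting (\cite{EF}; see \cite[Theorem 3.1]{FT}), the
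stationary probability of its state $(Z,Q)$ is proportional to
$\mu^{-\sum_jQ_j}$. Its roads therefore hold $O(1)$ bikes, and its lost
fraction is $O(1/K)$. No approximation computed from the SRBM alone can
give the right order of loss for both rings.

{\bf (3) Faster roads can lose more users.} By Theorem \ref{thm:upper},
roads of speed $1$ lose a fraction $O(1/K)$. Raising the speed of every
road to $1+\gamma$ multiplies the loss by at least a constant times $K$.

\section{Concluding Remarks}

For two-class processor-sharing roads, the assumption of critical road
loads is more than a technical one. On the Markovian ring, the fluid
limit extends from $\gamma=O(1/K)$ to all $\gamma\to0$, and to small
fixed $\gamma$ when $r\leq2$. For every $r>2$ there are rings on which
it fails at all small fixed $\gamma>0$. For large $r$, the steady-state
approximation can fail even though the diffusion limit holds. We have
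not optimized the constants: our proof needs a large $r_0$ and gives
small values of $\gamma_0$ and $\delta$. Several questions remain open:

\begin{itemize}
\item whether, for each $r>2$, the steady-state failure occurs on
sufficiently long rings;
\item how much spare capacity is enough to remove the jam;
\item what the exact exponential order of the time to form a jam is; and
\item which other routing and deflection graphs support such jams.
\end{itemize}

\end{document}
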